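# Universal Coresets for Vertical Federated Learning with Categorical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets for vertical federated learning (VFL) are designed one loss function at a time, and an interactive protocol tailored to a task might do far better than any of them. We prove that for categorical features it essentially cannot. For two clients, one leverage score coreset of $O(C\log^2 C)$ rows, together with the clients' local histograms, lets the server reproduce the behavior of *every* protocol that exchanges $C$ bits. The hidden factor is polynomial in the number of possible rows and independent of the number of samples. Hence this one construction is near-optimal in communication for every task that ignores the order of the samples. For any number of clients, the same holds with locally computed scores when entries are missing at random. Some assumption is necessary: local scores fail for two clients, global leverage scores fail for three, and all linear sketches fail for six.

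## 1. Introduction

Let $\mathbf Z$ be a dataset of $n\ge2$ rows whose features are split among $T\ge2$ clients. For each row, client $j$ holds a symbol from a set $\mathcal A_j$ of size $d_j\ge2$. A symbol may stand for a tuple of categorical or binned features, and may include the label. The *type* of a row is its value in $\mathcal S=\prod_j\mathcal A_j$. Put $K=|\mathcal S|$ and $d=\sum_jd_j$. The *histogram* $N=(N_s)_{s\in\mathcal S}$ counts the rows of each type. A client knows only its own *marginal* $n_j(\cdot)$, which counts its symbols.

**Definition 1.1 (Vertical Learning Task).** A task assigns a set of acceptable answers to each histogram. A protocol solves it with error $\delta$ if, on every dataset, the server outputs an acceptable answer with probability at least $1-\delta$.

Examples include the regularized linear and logistic regressions of Shit et al. (2025), with accuracy measured by loss, model closeness or F1 score. They also include fitting trees or neural networks, feature selection and hypothesis testing. We assume no convexity or continuity.

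Huang et al. (2022) and Shit et al. (2025) reduce communication in VFL by importance sampling of rows. We ask how much is lost by committing to this method.

**Definition 1.2 (Protocol Distance).** For histograms $N,N'$ with $n$ rows, run a protocol on a uniformly random ordering of each. Then $\mathrm{dist}_C(N,N')$ is the largest total variation distance between the two transcripts, over all protocols with at most $C$ bits.

**Definition 1.3 (Universal Coreset).** A coreset construction is $(C,\eta)$-universal if, from the weighted rows and the marginals, the server can compute a histogram $N'$ such that $\mathrm{dist}_C(N,N')\le\eta$ with probability at least $1-\eta$.

Suppose a task has a $C$-bit protocol with error $\delta$. The server can run that protocol by itself on a shuffled copy of $N'$, and so solve the task on the *real* data with error $\delta+2\eta$. It need not know the task when the coreset is collected. Our contributions are as follows.

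- For two clients and every dataset, sampling by the leverage scores of linear regression is universal, with size $(K/\eta)^{O(1)}C\log^2(2C)$. A coreset of this size can be collected in three rounds of messages (Theorem 5.1).
- This determines the communication complexity of every two-client yes/no task up to a factor $K^{O(1)}\mathrm{polylog}\,n$ (Corollary 5.4).
- For any number of clients and data with missing entries, the sum of the *local* leverage scores is universal (Theorem 6.2). This is the sampling rule of the two papers above, without regularization.
- We give three separations showing that these hypotheses cannot be dropped (Section 7).

These results concern communication, and we do not claim that the server's computation is efficient. They do not cover unquantized real features.

## 2. Model and Preliminaries

**Notations:** We identify a type with its one-hot vector in $\{0,1\}^d$, so $\mathbf Z\in\{0,1\}^{n\times d}$. Note that $d\le K$ and $2^T\le K$. Marginals of arbitrary vectors in $\mathbb Z^{\mathcal S}$ are defined by linearity, and $e_s$ is a unit vector. Throughout, $C\ge1$, $0<\eta<1/2$, logarithms are binary, and constants in $O(\cdot)$ are absolute.

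For distributions, let $h(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. We use the standard facts that $\|\nu-\nu'\|_1\le2h$, that $h^2\le\mathrm{KL}$ in nats, and that $h$ does not increase under marginalization.

### 2.1. Coresets

A coreset is a weighted subset of the rows. Write $\hat N_s$ for the total weight of its rows of type $s$. A type $s$ that occurs in $\mathbf Z$ has two natural scores:
$$\tau^{\rm glob}_s=s^\top(\mathbf Z^\top\mathbf Z)^\dagger s,\qquad \tau^{\rm loc}_s=\sum_{j=1}^T\frac1{n_j(s_j)}.$$
The first is the leverage score. The second is the sum of the leverage scores within the clients' own blocks. Each sums to at most $d$ over the rows.

### 2.2. Federated Learning

The server has no input. Protocols may use any number of rounds and public or private coins. The cost is the worst-case total number of bits, over all datasets. We allow everyone to see all messages, which only strengthens the protocols being simulated.

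By averaging over the coins, it suffices to consider deterministic protocols in Definition 1.2. Such a protocol has at most $2^C$ transcripts. The inputs giving one transcript form a *box*, that is, a product of one set of inputs for each client. The function $\mathrm{dist}_C$ satisfies the triangle inequality.

## 3. Related Work

Huang et al. (2022) introduced VFL coresets built from local scores, under a conditioning assumption. Shit et al. (2025) treat regularized losses and state a bound without that assumption. Their Lemma 6.2 is false in general (Section 7), and we use none of their theorems.

The closest work is that of Ghazi, Kamath and Sudan (2016). For two parties with *binary* strings, they characterize the communication complexity of permutation-invariant functions up to *polynomial* factors and an additive logarithm. Guan, Huang, Yao and Ye (2024) relate quantum and classical complexity quadratically in that setting. Our simulation is nearly linear, and it covers all finite alphabets, search problems and, with missing entries, many parties. Hadar, Liu, Polyanskiy and Shayevitz (2019) show that $C$ bits are worth $O(C)$ samples for estimating a binary or Gaussian correlation. Li, Nguyen and Woodruff (2014) prove an analogous universality of linear sketches for turnstile streams.

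Our proofs use the Hellinger cut-and-paste method of Bar-Yossef, Jayram, Kumar and Sivakumar (2004) and the two-sided conditioning of Braverman and Rao (2011). Anticoncentration on rectangles is the basis of the Gap-Hamming bounds of Chakrabarti and Regev (2012) and Vidick (2012). Our variance decomposition is in the spirit of the gap-majority lemma of Sawettamalya and Yu (2026), which we cite from memory and do not use. Sampling by effective resistance is due to Spielman and Srivastava (2011), and sketching cuts by cancellation to Ahn, Guha and McGregor (2012).

## 4. Coreset Construction in VFL

A universal coreset faces two difficulties.

**P1:** A protocol can locate rare rows, for instance by hashing. The scores must account for every row it can find.

**P2:** A sample of size about $C$ estimates frequent counts only to relative error about $C^{-1/2}$. We must show that no $C$-bit protocol does better, even for tasks that depend on exact counts.

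We first record what sampling guarantees. Let $\tau$ be either score.

**Definition 4.1 (Faithful Coreset).** A vector $\hat N\ge0$ is *$M$-faithful* to $N$ if $\hat N_s=0$ whenever $N_s=0$, and otherwise
$$(\hat N_s-N_s)^2\le N_s\left\lfloor\frac1{M\tau_s}\right\rfloor,$$
where the scores are those of $N$.

In particular, $|\sqrt{\hat N_s}-\sqrt{N_s}|\le(M\tau_s)^{-1/2}$, and the count is exact when $M\tau_s>1$.

**Lemma 4.2.** *Keep each row $i$ independently with probability $p_i\ge\min(1,2KM\tau_{s}/\eta)$, where $s$ is its type, and give it weight $1/p_i$. The result is $M$-faithful with probability at least $1-\eta$.*

Our decoder outputs any histogram $N'$ that has the given marginals and to which $\hat N$ is faithful. To compare $N'$ with $N$, we correct one count at a time and let frequent types absorb the change in the marginals.

Call $\psi:\mathcal S\to\{0,\pm1\}$ a *cycle for client $j$* if $\sum_s\psi(s)\,(u(s_j)+v(s_{-j}))=0$ for all functions $u,v$. Here $s_{-j}$ lists the entries of the other clients.

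**Definition 4.3 (Gadget).** A gadget is a pair $(B,D)$ of disjoint sets of types with the following properties.

1. The one-hot vectors of $B$ are linearly independent. Moreover, $B$ is *connected*: any two of its types are joined by a path in $B$ that changes one client's entry at a time.
2. Each $s\in D$ has an integer vector $\chi_s$ with zero marginals, supported on $B\cup\{s\}$, with $\chi_s(s)=1$ and $\|\chi_s\|_\infty\le T$.
3. $D$ can be ordered so that each $s\in D$ lies in the support of a cycle whose other types are in $B$, apart from at most one earlier type of $D$.

The next lemma addresses both P1 and P2.

**Lemma 4.4 (Exchange).** *Let $(B,D)$ be a gadget, $s\in D$, $m\ge4$ an integer, $L\ge5K^2m$ and $A\ge0$. Let $H$ and $H'=H+\Delta\chi_s$ be histograms whose counts are at least $L$ on $B$ and at least $A$ on $D$. If*
$$|\Delta|\le\frac1{10K^2}\left(\frac Lm+\sqrt{\min(A,L)\frac Lm}\right),\tag{1}$$
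*then $\mathrm{dist}_C(H,H')\le K^{O(1)}\log m\,\sqrt{(C+\log m)/m}$.*

Both lemmas are proved in Appendix A. In the applications we fix
$$m=\left\lceil(K/\eta)^{c}\,C\log^2(2C)\right\rceil,\tag{2}$$
with $c$ a constant large enough that the bound in Lemma 4.4 is at most $\eta/K$.

## 5. Coreset Construction for Two Clients

Here $\tau=\tau^{\rm glob}$. View each row as an edge of a bipartite multigraph on $\mathcal A_1\sqcup\mathcal A_2$. Negating the second client's columns turns $\mathbf Z$ into an incidence matrix, so $\tau_s$ is the effective resistance between the endpoints of $s$. Each client knows only one endpoint of every edge.

---
**Algorithm 1** Universal Coreset for Two Clients

**Input:** $M\ge1$ and $\eta$. Set $M'=12KM/\eta$ and $r=\lceil6K^2dM'/\eta\rceil$.

1. For each level $l=0,\dots,\lfloor\log n\rfloor$, public coins declare each row *alive* independently with probability $2^{-l}$. They also choose a uniformly random linear map from $\mathbb F_2^n$ to $\lceil r\log(n+1)+d+\log(3(1+\log n)/\eta)\rceil$ bits.
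2. Each client sends its marginal. For each level and each of its symbols, it also sends the image of the indicator vector of the alive rows with that symbol.
3. For each type $s=(x,y)$, the server finds the least level $l_s$, if any, at which some cut separating $x$ from $y$ has at most $r$ alive crossing rows. It requests the alive crossing rows of one such cut.
4. The clients send the requested entries. From the request for $s$, the server keeps the rows of type $s$, with weight $2^{l_s}$.

---

**Algorithm Overview:** Adding the sketches of the symbols on one side of a cut cancels every row that does not cross it. The server carries out Step 3 by searching for an $r$-sparse preimage of this sum.

**Theorem 5.1 (Universal Coresets for Two Clients).** *For a suitable $M=(K/\eta)^{O(1)}C\log^2(2C)$, Algorithm 1 is $(C,\eta)$-universal on all datasets. It returns $(K/\eta)^{O(1)}C\log^2(2C)$ rows and communicates $(K/\eta)^{O(1)}C\log^2(2C)\log^2n$ bits. The leverage score sampling of Lemma 4.2 with this $M$ is also $(C,\eta)$-universal.*

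The theorem follows from Lemma 4.2 and the next two lemmas, which are proved in Appendix B. When $\hat N$ is faithful to $N$, the decoder has at least one valid choice, namely $N$.

**Lemma 5.2.** *Algorithm 1 is $M$-faithful with probability at least $1-\eta$. It returns at most $Kr$ rows and uses $(K/\eta)^{O(1)}M\log^2n$ bits.*

**Lemma 5.3.** *Let $M\ge K^{c'}m$, with $m$ as in (2) and $c'$ a sufficiently large constant. If $N,N'$ have the same marginals and some vector is $M$-faithful to both, then $\mathrm{dist}_C(N,N')\le\eta$.*

Now let $f$ be a yes/no task, possibly with a promise. Let $M(f)$ be the least positive integer $M$ such that no vector is $M$-faithful to both a yes-histogram and a no-histogram with the same marginals. This quantity makes no reference to protocols.

**Corollary 5.4.** *The randomized communication complexity $\mathrm{CC}(f)\ge1$ at error $1/3$ satisfies*
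$$\frac{M(f)}{K^{O(1)}\log^2(2M(f))}\le\mathrm{CC}(f)\le K^{O(1)}M(f)\log^2n.$$

Indeed, yes- and no-histograms are at distance at least $1/3$ for $C=\mathrm{CC}(f)$, so Lemma 5.3 with $\eta=1/4$ gives the lower bound. Lemma 5.2 gives the upper bound.

## 6. Coreset Construction for Many Clients

Here $\tau=\tau^{\rm loc}$. Each alphabet has a distinguished symbol $0$, read as "missing". To *erase* an entry is to replace it by $0$.

**Definition 6.1.** A histogram is *$\Lambda$-incomplete* if $N_s+1\le\Lambda(N_t+1)$ whenever $t$ is obtained from $s$ by erasing entries.

For example, take any dataset and erase each entry independently with probability $p$. Then $\mathbb EN_t\ge p^T\,\mathbb EN_s$ for all such pairs. By Chernoff bounds, the result is $O(p^{-T}\log(K/\eta))$-incomplete with probability $1-\eta$. For constant $p$, this is polynomial in $K/\eta$.

---
**Algorithm 2** Universal Coreset from Local Scores

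**Input:** $M\ge1$ and $\eta$. Set $M'=2TKM/\eta$.

1. Client $j$ sends its marginal. It marks each row $i$ independently with probability $p_{ij}=\min(1,M'/n_j(x))$, where $x$ is its symbol in that row, and sends the marked indices.
2. The server requests every marked row from all clients.
3. The server gives row $i$ weight $1/p_i$, where $p_i=1-\prod_j(1-p_{ij})$.

---

**Algorithm Overview:** This is an independent-sampling version of the framework of Huang et al. (2022). A row of type $s$ has $p_i\ge\max_jp_{ij}\ge\min(1,M'\tau_s/T)$, so Lemma 4.2 applies. The expected size is at most $M'd$. The decoder chooses $N'$ among the $\Lambda$-incomplete histograms.

**Theorem 6.2 (Universal Coresets for Many Clients).** *For every $T$ and a suitable $M=(K\Lambda/\eta)^{O(1)}C\log^2(2C)$, Algorithm 2 is $(C,\eta)$-universal on $\Lambda$-incomplete datasets. In expectation it returns $(K\Lambda/\eta)^{O(1)}C\log^2(2C)$ rows and communicates $(K\Lambda/\eta)^{O(1)}C\log^2(2C)\log n$ bits.*

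The proof is in Appendix C.

## 7. Separations

In the first two examples, two datasets have equal marginals and differ in two rows, yet $O(1)$ bits distinguish them with probability $0.99$. Sampling at rate $o(1)$ cannot distinguish them, so it is not $(O(1),1/4)$-universal.

**Two clients: local scores fail.** Let both clients hold the same balanced bit string. For the second dataset, swap a $0$ and a $1$ at one client. An equality test distinguishes the two, while every local score is $4/n$.

The second dataset also refutes Lemma 6.2 of Shit et al. (2025). Take zero responses, $\lambda=1$, and the model that subtracts one client's bit from the other's. It shows that a mismatched row has sensitivity at least $1/4$. That lemma would bound the sensitivity by $8/n$.

**Three clients: global leverage scores fail.** Take $n/9$ copies of each solution of $x+y+z=0$ over $\mathbb F_3$. For the second dataset, swap two different entries of the third client. A few random linear combinations of the rows over $\mathbb F_3$ detect the change.

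By pairwise independence, an additive function has the same mean square on the nine solutions as on all 27 triples. Hence all leverage scores are $O(1/n)$ in both datasets.

**Six clients: linear sketches fail.** Let the symbols be the quaternions $\mathsf i,\mathsf j,\mathsf k$. Allow only the following types $s_1,\dots,s_6$:
$$\mathsf{iiiiii},\quad\mathsf{jjjjjj},\quad\mathsf{kkkkkk},\quad\mathsf{ijkijk},\quad\mathsf{jkikij},\quad\mathsf{kijjki}.$$
These are the clauses of the "123 game" of Bene Watts, Harrow, Kanwar and Natarajan (2019). Let $N$ have $n/6$ rows of each type, and let $N'=N+(1,1,1,-1,-1,-1)$. Their marginals agree. A *$C$-bit linear sketch* is a random homomorphism from $\mathbb Z^{n\times d}$ to an abelian group of order at most $2^C$.

**Proposition 7.1.** *A deterministic 18-bit protocol distinguishes $N$ from $N'$. Every linear sketch that does so with error $1/3$ has $\Omega(n/\log^2n)$ bits.*

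The proof is in Appendix D.

## Conclusion

For two clients with categorical features, importance sampling is near-optimal for every order-invariant task, and the scores of linear regression serve all tasks at once. With missing entries, local scores achieve this for any number of clients. We have not optimized the polynomial in $K$. For three or more clients and arbitrary data, the right universal summary remains open.

# Appendix

## A. Proofs for Section 4

### A.1. Proof of Lemma 4.2

If $M\tau_s>1$, all rows of type $s$ are kept with weight one. Otherwise $\lfloor1/(M\tau_s)\rfloor\ge1/(2M\tau_s)$, and $\hat N_s$ is unbiased with variance at most $\eta N_s/(2KM\tau_s)$. By Chebyshev's inequality, type $s$ fails with probability at most $\eta/K$. Take a union bound. ∎

### A.2. Protocols on independent rows

In this subsection $m$ is any positive integer. Let $\Pi$ be the transcript of a deterministic $C$-bit protocol on rows $S_1,\dots,S_m$, drawn independently from $P$. Let $B$ be connected, with $P(b)\ge1/(2K)$ on $B$. Call a type *covered* if each of its symbols occurs, at the same client, in some type of $B$.

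Fix a client $j$. Write $X_i$ for its entry in row $i$ and $Y_i$ for the other entries, and put $W_i=(X_{<i},Y_{>i})$. Let $\nu_{i,s}$ be the law of $(\Pi,W_i)$ when row $i$ is set to $s$. This is defined even if $P(s)=0$.

**Lemma A.1.** *For covered types $s,s'$, we have $\sum_ih^2(\nu_{i,s},\nu_{i,s'})\le K^{O(1)}C$.*

*Proof.* Draw $J_1,\dots,J_m$ independently and uniformly from $[T]\setminus\{j\}$. Let $W_i^+$ consist of:

- for each $l<i$, the index $J_l$ and all entries of row $l$ except that of client $J_l$;
- for each $l>i$, all entries of row $l$ except that of client $j$.

Then $W_i^+$ determines $W_i$. Define $\nu^+_{i,s}$ using $W_i^+$ in place of $W_i$. It suffices to bound the pseudometric
$$\rho(s,s')=\Big(\sum_ih^2(\nu^+_{i,s},\nu^+_{i,s'})\Big)^{1/2}.$$

*Step 1: information.* We claim that for every client $a$,
$$\sum_iI(S_i^a;\Pi,W_i^+\mid S_i^{-a})\le TC.\tag{3}$$
The other rows are independent of $S_i$. So we may move $W_i^+$ into the conditioning, and further conditioning on all entries of the clients other than $a$ can only increase each term.

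For $a=j$, the terms become $I(X_i;\Pi\mid Y,X_{<i})$. They sum to at most $C$.

For $a\ne j$, fix $J$ and call the enlarged term $\iota_i(J)$. It depends only on $J_{<i}$. Let $U=\{l:J_l=a\}$. For $i\in U$, the entries of client $a$ in the conditioning are those outside $U$ and those in $U$ after $i$. The chain rule gives $\sum_{i\in U}\iota_i(J)\le C$. The event $i\in U$ has probability $1/(T-1)$ and is independent of $J_{<i}$. Averaging over $J$ proves (3).

*Step 2: types in $B$.* Suppose $b,b'\in B$ differ only at client $a$. Let $\bar\nu$ be the law of $(\Pi,W_i^+)$ given $S_i^{-a}=b_{-a}$. The $i$-th term of (3) is at least
$$\frac{\mathrm{KL}(\nu^+_{i,b}\|\bar\nu)+\mathrm{KL}(\nu^+_{i,b'}\|\bar\nu)}{2K}\ge\frac{h^2(\nu^+_{i,b},\nu^+_{i,b'})}{4K}.$$
By connectedness, $B$ has $\rho$-diameter at most $\rho_0=K\sqrt{4KTC}$.

*Step 3: covered types.* Given $W_i^+$, each other row has one hidden entry, and these entries are independent. Since transcripts correspond to boxes, $\nu^+_{i,s}(\pi,w)$ factors as a product over clients of functions of $(s_a,\pi,w)$.

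Let $u$ take each entry from $s$ or $s'$, and let $u'$ take the opposite choices. Dropping $i$ and $+$, we get $\nu_u\nu_{u'}=\nu_s\nu_{s'}$ pointwise. The AM–GM inequality gives
$$\sqrt{\nu_s\nu_u}+\sqrt{\nu_{s'}\nu_{u'}}\ge2\sqrt{\nu_s\nu_{s'}}.$$
Summing over outcomes yields $h^2(\nu_s,\nu_u)\le2h^2(\nu_s,\nu_{s'})$. Thus $\rho(s,u)\le\sqrt2\,\rho(s,s')$.

For a covered $s$, choose $b^a\in B$ that agrees with $s$ at client $a$. Put $u^1=b^1$, and obtain $u^a$ from $u^{a-1}$ by setting entry $a$ to $s_a$. Then $u^T=s$ and
$$\rho(b^a,u^a)\le\sqrt2\,\big(\rho_0+\rho(b^{a-1},u^{a-1})\big).$$
So $s$ is within $O(2^{T/2}\rho_0)$ of $B$. Since $2^T\le K$, the lemma follows. ∎

**Lemma A.2.** *Let $\psi$ be a cycle for client $j$ whose support $\Gamma$ consists of covered types with $P(s)\ge\alpha>0$. Then*
$$\Big\|\sum_i\sum_s\psi(s)\,\mathrm{Law}(\Pi\mid S_i=s)\Big\|_1\le K^{O(1)}\sqrt{C/\alpha}.$$

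*Proof.* Let $\phi=\psi/P$ on $\Gamma$ and $\phi=0$ elsewhere, and put $\Phi=\sum_i\phi(S_i)$. Then $\phi$ has mean zero and variance $\sigma^2=\sum_{s\in\Gamma}1/P(s)$. The left side equals $\mathbb E|\mathbb E[\Phi\mid\Pi]|$. Its square is at most
$$m\sigma^2-\mathbb E\,\mathrm{Var}(\Phi\mid\Pi).\tag{4}$$

*Step 1: splitting the variance.* Let $Q_i$ be the law of $S_i$ given $(\Pi,W_i)$. Define
$$E_i=\mathbb E\,\min_{u,v}\ \mathbb E_{s\sim Q_i}\big(\phi(s)-u(s_j)-v(s_{-j})\big)^2,$$
$$V_i=\min_{u,v}\ \mathbb E\Big(\sum_{l\ge i}\phi(S_l)-u(\Pi,X)-v(\Pi,X_{<i},Y_{\ge i})\Big)^2.$$
Then $V_1\le\mathbb E\,\mathrm{Var}(\Phi\mid\Pi)$ and $V_{m+1}=0$.

Take minimizers $u,v$ for $V_i$ and condition on $\mathcal F=(\Pi,X_{\le i},Y_{>i})$. Given $(X_{\le i},Y_{>i})$, the variables $Y_{\le i}$ and $X_{>i}$ are independent. They remain so given $\Pi$, by the box property. Now $\phi(S_i)-v$ is a function of $(\mathcal F,Y_i)$, and $\sum_{l>i}\phi(S_l)-u$ is a function of $(\mathcal F,X_{>i})$. Therefore
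$$V_i\ge\mathbb E\,\mathrm{Var}\big(\phi(S_i)-v\mid\mathcal F\big)+\mathbb E\,\mathrm{Var}\Big(\sum_{l>i}\phi(S_l)-u\ \Big|\ \mathcal F\Big)\ge E_i+V_{i+1}.$$
For the last step, a conditional mean is a function of $\mathcal F=(\Pi,W_i,X_i)$. It is therefore an admissible $u$ in $E_i$ and an admissible $v$ in $V_{i+1}$. We conclude that $\mathbb E\,\mathrm{Var}(\Phi\mid\Pi)\ge\sum_iE_i$.

*Step 2: one row.* Put $r_s=Q_i(s)/P(s)$ and $t=\min_{s\in\Gamma}r_s$. For $g=\phi-u-v$, the cycle property gives $\sum_s\psi(s)g(s)=\sum_{s\in\Gamma}1/P(s)$. If $t>0$, sum the inequality $Q_ig^2\ge2t\psi g-t^2/Q_i$ over $\Gamma$ to get
$$\mathbb E_{Q_i}g^2\ge\sum_{s\in\Gamma}\frac{r_s-(r_s-t)^2/r_s}{P(s)}\ge\sum_{s\in\Gamma}\frac{r_s-4(\sqrt{r_s}-\sqrt t)^2}{P(s)}.$$
If $t=0$, the last expression is nonpositive, so the final bound still holds.

By Bayes' rule, $r_s$ is the density of $\nu_{i,s}$ with respect to the law of $(\Pi,W_i)$. Hence $\mathbb Er_s=1$ and $\mathbb E(\sqrt{r_s}-\sqrt{r_{s'}})^2=h^2(\nu_{i,s},\nu_{i,s'})$. It follows that
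$$E_i\ge\sigma^2-\frac4\alpha\sum_{s,s'\in\Gamma}h^2(\nu_{i,s},\nu_{i,s'}).$$
By Lemma A.1, (4) is at most $K^{O(1)}C/\alpha$. ∎

### A.3. From independent rows to histograms

Fix a gadget and a deterministic $C$-bit protocol on $n$ rows. Let $G(H)$ be the law of its transcript on a random ordering of $H$. Set $G(H)=0$ if $H$ has a negative entry. For $a\in\mathbb Z^D$, write $H[a]=H+\sum_sa_s\chi_s$. Put
$$\gamma=K^{c_0}\sqrt{(C+\log m)/m},$$
where $c_0$ is a sufficiently large constant.

**Lemma A.3.** *Let $m\ge4$ and $k\ge1$ be integers, let $H$ be a histogram with counts at least $3Tkm$ on $B$, and let $s\in D$.*

*(a) $\|G(H[ke_s])-G(H)\|_1\le\gamma$.*

*(b) If $R\in\mathbb Z^D$ has independent Poisson entries with mean $\mu\in(0,m/(2K)]$, then*
$$\big\|\mathbb E\big[G(H[kR+ke_s])-G(H[kR])\big]\big\|_1\le\gamma/\sqrt\mu.$$

*Proof.* We define an auxiliary protocol on a small dataset of at most $3m$ rows.

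1. The clients announce its marginals.
2. They compute the integer vector $F$ supported on $B$ with these marginals. It is unique by linear independence. They stop if it does not exist or if $H-kF$ has a negative entry.
3. They take $k$ copies of each small row and append public rows with histogram $H-kF$.
4. They apply a public random permutation and run the given protocol.

The cost is $C'=C+O(K\log m)$.

Suppose the small rows lie in $B\cup D$, with counts $R$ on $D$. Then $F$ is their histogram minus $\sum_sR_s\chi_s$, so $\|F\|_\infty\le3Tm$ and the clients do not stop. The large dataset has histogram $H[kR]$. Hence the transcript of Step 4 has law $G(H[kR])$. Below we apply Lemmas A.1 and A.2 for each fixed permutation, discard the announcements, and average over the permutation. The last two operations do not increase $\ell_1$ norms.

(a) Use $m$ rows drawn uniformly from $B$. The type $s$ is covered, since $\chi_s$ has zero marginals. Setting any one row to $s$ gives the law $G(H[ke_s])$, and setting it to $b\in B$ gives $G(H)$. Averaging Lemma A.1 over the row bounds their distance by $K^{O(1)}\sqrt{C'/m}$.

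(b) Let $P$ put mass $\alpha=\mu/m$ on each type of $D$ and spread the rest uniformly on $B$. Then $P(b)\ge1/(2K)\ge\alpha$ on $B$. Fix an integer $m'\in[m/2,2m]$, and let $R$ be the counts on $D$ of $m'$ independent rows. For $t\in D$, put
$$\delta_t=\mathbb E\big[G(H[kR+ke_t])-G(H[kR])\big],$$
and put $\delta_b=0$ on $B$.

Apply Lemma A.2 with $m'+1$ rows to a cycle $\psi$ of the gadget. Since $\sum_t\psi(t)=0$, it gives
$$(m'+1)\Big\|\sum_t\psi(t)\delta_t\Big\|_1\le K^{O(1)}\sqrt{C'm/\mu}.$$
The cycle through $t$ contains at most one other type of $D$, and that type is earlier. By induction along the order, $\|\delta_s\|_1\le K^{O(1)}\sqrt{C'/(m\mu)}$.

Finally, let $m'$ be Poisson with mean $m$. Then $R$ has the law in the statement. By Chebyshev's inequality, $m'\notin[m/2,2m]$ with probability at most $4/m$. This adds at most $8/m$, which is absorbed in $\gamma/\sqrt\mu$. ∎

### A.4. Proof of Lemma 4.4

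By symmetry, assume $\Delta\ge0$. Put $k=\lfloor L/(5K^2m)\rfloor\ge L/(10K^2m)$. Then (1) gives $\Delta\le k+\sqrt{k\min(A,km)}$. Write $\Delta=qk+k'$ with $0\le k'<k$, so that
$$q\le1+\sqrt{\min(A/k,m)}\le m.$$
Let $\mu^*$ be the largest of $1,2,4,\dots$ that is at most $\min(A/k,m/(2K))$, or $0$ if there is none. Then $q\le3\sqrt{K\max(1,\mu^*)}$.

Consider the box $\mathcal R=\{a\in\mathbb Z^D:-\mu^*\le a_t\le2m\text{ for all }t\}$. For $a\in\mathcal R$, the vector $H[ka]$ is nonnegative, and its counts on $B$ are at least $L-2KTkm\ge3Tkm$. So Lemma A.3 applies at every $H[ka]$.

Let $R_\mu$ have independent Poisson entries of mean $\mu$, and define
$$g_\mu(a)=\mathbb E\,G(H[k(a+R_\mu)]).$$
On $\mathcal R$, with $\ell_1$ norms, $g_0$ is $\gamma$-Lipschitz, and $g_\mu$ is $(\gamma/\sqrt\mu)$-Lipschitz for $1\le\mu\le\mu^*$. If $\mu^*=0$, this already gives $\|g_0(qe_s)-g_0(0)\|_1\le3\sqrt K\gamma$.

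Otherwise we remove the Poisson smoothing one scale at a time. Let $a\in\{0,qe_s\}$, and let $\mu\ge1$ be a power of two with $2\mu\le\mu^*$. Sums of independent Poisson variables are Poisson, so
$$g_{2\mu}(a-2\mu\mathbf1)=\mathbb E\,g_\mu(a-2\mu\mathbf1+R_\mu).$$
The argument on the right lies in $\mathcal R$ unless an entry of $R_\mu$ exceeds $m$. By Chebyshev's inequality, this has probability at most $2/m$. Also $\mathbb E\|R_\mu-\mu\mathbf1\|_1\le K\sqrt\mu$. Hence
$$\|g_{2\mu}(a-2\mu\mathbf1)-g_\mu(a-\mu\mathbf1)\|_1\le K\gamma+4/m.$$
The same argument gives the same bound for $\|g_1(a-\mathbf1)-g_0(a)\|_1$. Summing over scales,
$$\|g_{\mu^*}(a-\mu^*\mathbf1)-g_0(a)\|_1=O(K\gamma\log m).$$

The values of $g_{\mu^*}(a-\mu^*\mathbf1)$ at $a=0$ and $a=qe_s$ differ by at most $q\gamma/\sqrt{\mu^*}\le3\sqrt K\gamma$. Thus $G(H)$ and $G(H[qke_s])$ differ by $O(K\gamma\log m)$. If $k'>0$, Lemma A.3(a) with $k'$ in place of $k$ covers the remaining step at cost $\gamma$. ∎

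## B. Proofs for Two Clients

For $s=(x,y)$, let the *width* $\kappa_s$ be the maximum, over paths from $x$ to $y$, of the smallest count on the path. Thus $N_s\le\kappa_s$. When $\kappa_s>0$, it is attained by the path in a maximum-weight spanning forest.

The vertices reachable from $x$ through counts exceeding $\kappa_s$ define a cut that separates $x$ from $y$ and is crossed by at most $K\kappa_s$ rows. Bounding the effective resistance by this cut and by the widest path gives, for $N_s>0$,
$$\frac1{\min(n,K\kappa_s)}\le\tau_s\le\frac d{\kappa_s}.\tag{5}$$

### B.1. Proof of Lemma 5.2

There are at most $2^d$ cuts, $1+\log n$ levels and $(n+1)^r$ vectors that are $r$-sparse. By a union bound, with probability $1-\eta/3$ no cut indicator shares its sketch with a different $r$-sparse vector. Step 3 is then carried out correctly.

Fix $s$ with $N_s>0$. Let $l^*$ be the largest integer with $2^{l^*}\le\max(1,1/(M'\tau_s))$. By (5), it is one of the levels. The cut above has at most $Kd/\tau_s$ rows, so in expectation at most $2KdM'$ of them are alive at level $l^*$. By Markov's inequality, $l_s\le l^*$ except with probability $\eta/(3K)$.

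At level $l$, the estimate of $N_s$ is $2^l$ times the number of alive rows of type $s$. It is exact for $l=0$. If $l^*\ge1$, then $M\tau_s\le1$, and the variances at levels $1,\dots,l^*$ sum to at most $2N_s/(M'\tau_s)$. By Chebyshev's inequality, all these estimates satisfy Definition 4.1 except with probability $4M/M'=\eta/(3K)$.

A union bound over types proves faithfulness. The size and communication bounds follow by counting the messages. ∎

### B.2. Proof of Lemma 5.3

Put $\theta=K/M$, and let $\hat N$ be faithful to both histograms. By (5), for every $s$,
$$|\sqrt{\hat N_s}-\sqrt{N_s}|\le\sqrt{\theta\kappa_s},\qquad\text{and }\hat N_s=N_s\text{ if }\theta\kappa_s<1.$$

Let $\mathcal T$ be a maximum-weight spanning forest of the edges with $N_s>0$. Its edges have $\kappa_s=N_s$, so the widths of $\hat N$ satisfy $\hat\kappa\ge(1-\sqrt\theta)^2\kappa$. Every edge has $\hat N_s\le(1+\sqrt\theta)^2\kappa_s$. Concatenating widest paths therefore gives $\hat\kappa\le(1+\sqrt\theta)^2\kappa$.

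The same holds for $N'$. As $\theta$ is small, the widths of $N$ and $N'$ agree within a factor of two. Hence
$$|\sqrt{N_s}-\sqrt{N'_s}|\le3\sqrt{\theta\kappa_s},\qquad\text{and }N_s=N'_s\text{ unless }\kappa_s\ge\frac1{2\theta}.\tag{6}$$

Consider $s\notin\mathcal T$ with $\Delta_s=N'_s-N_s\ne0$. Its endpoints are joined by a path $B_s$ in $\mathcal T$, all of whose counts are at least $\kappa_s$. Let $\chi_s$ alternate in sign around $B_s\cup\{s\}$, with $\chi_s(s)=1$. Then $(B_s,\{s\})$ is a gadget, with cycle $\chi_s$. A vector with zero marginals supported on a forest is zero, so
$$N'-N=\sum_{s\notin\mathcal T}\Delta_s\chi_s.$$

Add these terms one at a time. By (6), $|\Delta_s|\le9\sqrt\theta\,\kappa_s$. So a forest edge $t$ changes in total by at most $9K\sqrt\theta\,N_t\le N_t/2$, and all intermediate vectors are histograms.

For the step $s$, take $L=\kappa_s/2\ge1/(4\theta)$ and $A=\min(N_s,N'_s)\le2L$. By (6),
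$$|\Delta_s|\le9\theta\kappa_s+6\sqrt{\theta\kappa_sA}\le18\theta L+12\sqrt{\theta L\min(A,L)}.$$
Since $\theta\le K^{1-c'}/m$, both $L\ge5K^2m$ and (1) hold. By Lemma 4.4 and (2), each of the at most $K$ steps costs at most $\eta/K$. ∎

## C. Proof of Theorem 6.2

Let $M=(K\Lambda)^{c'}m$, with $c'$ a large constant, and put $\theta=1/M$. By Lemma 4.2, it suffices to show $\mathrm{dist}_C(N,N')\le\eta$ when $N,N'$ are $\Lambda$-incomplete, have equal marginals, and share an $M$-faithful vector.

Redefine $\kappa_s=\min_jn_j(s_j)$. Then $N_s,N'_s\le\kappa_s$, and $1/\tau_s\le\kappa_s$ whenever $s$ occurs. Thus
$$|\sqrt{N_s}-\sqrt{N'_s}|\le2\sqrt{\theta\kappa_s},\qquad\text{and }N_s=N'_s\text{ unless }\kappa_s\ge M.\tag{7}$$

*The gadgets.* Call a type *simple* if it has at most one nonzero entry. Simple types have linearly independent one-hot vectors. Write $s|j$ for $s$ with all entries but the $j$-th erased, and $\mathbf0$ for the all-missing type. For a non-simple $s$ with nonzero entries at $U\subseteq[T]$, put
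$$B_s=\{\mathbf0\}\cup\{s|j:j\in U\},\qquad\chi_s=e_s-\sum_{j\in U}e_{s|j}+(|U|-1)e_{\mathbf0}.$$
The set $B_s$ is connected, and $\chi_s$ has zero marginals.

Erase the nonzero entries of $s$ one at a time. Let $D_s$ be the set of non-simple types visited, including $s$, ordered by increasing number of nonzero entries. Suppose $t\in D_s$ becomes $t'$ when its entry $j$ is erased next. Then $e_t-e_{t'}-e_{t|j}+e_{\mathbf0}$ is a cycle for client $j$, and $t'$ is in $B_s$ or earlier in $D_s$. Also, $\chi_t$ is supported on $B_s\cup\{t\}$. So $(B_s,D_s)$ is a gadget.

*The steps.* With $\Delta_s=N'_s-N_s$, linear independence gives $N'-N=\sum_{s\text{ non-simple}}\Delta_s\chi_s$. Add the nonzero terms one at a time, and consider one such $s$.

For $j\in U$, some type with symbol $s_j$ at client $j$ has count at least $\kappa_s/K$. It can be erased to $s|j$ and to $\mathbf0$. Since $\kappa_s\ge M\ge2K\Lambda$, incompleteness gives
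$$N_b\ge\frac{\kappa_s}{2K\Lambda}\qquad(b\in B_s).$$
By (7), $|\Delta_s|\le4\sqrt\theta\,\kappa_s$. So a simple type $b$ changes in total by at most $8TK^2\Lambda\sqrt\theta\,N_b\le N_b/2$. All intermediate vectors are therefore histograms, and we may take $L=\kappa_s/(4K\Lambda)\ge5K^2m$.

Let $a=\min(N_s,N'_s)$. At every stage, each $t\in D_s$ has count $N_t$ or $N'_t$. By incompleteness, both are at least $A=\max(0,a/\Lambda-1)$. Together with $a\le\kappa_s$, this gives $a\le4K\Lambda(\min(A,L)+1)$. By (7),
$$|\Delta_s|\le4\theta\kappa_s+4\sqrt{\theta\kappa_sa}\le16K\Lambda\Big(\theta L+\sqrt{\theta L\min(A,L)}+\sqrt{\theta L}\Big).$$
Since $\theta=(K\Lambda)^{-c'}/m$ and $\sqrt{L/m}\le L/m$, condition (1) holds. Each of the at most $K$ steps costs at most $\eta/K$.

Finally, Algorithm 2 marks at most $M'd$ rows in expectation. Each costs $O(T\log(nK))$ bits, and the marginals cost $O(d\log n)$ bits. ∎

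## D. Proof of Proposition 7.1

*Upper bound.* Let $g_a$ be the tensor product of the six quaternions of $s_a$, in the real algebra $\mathbb H^{\otimes6}$. Any two of the types differ in an even number of positions, so the $g_a$ commute. Direct multiplication gives
$$g_a^2=1,\qquad g_3=g_1g_2,\qquad g_6=-g_4g_5.$$

Each client sends the product of its symbols in row order. This is one of eight values, so it costs three bits. The tensor product of the six messages is
$$\prod_ag_a^{N_a}=(-1)^{N_6}\,g_1^{b_1}g_2^{b_2}g_4^{b_4}g_5^{b_5}\qquad\text{for some bits }b_1,b_2,b_4,b_5.$$
Up to sign, $g_1^{b_1}g_2^{b_2}$ is one of $1,g_1,g_2,g_3$, and $g_4^{b_4}g_5^{b_5}$ is one of $1,g_4,g_5,g_6$. Their product is $\pm1$ only if all four bits vanish. So the sixteen products are distinct up to sign, and the server recovers $(-1)^{N_6}$. This distinguishes $N$ from $N'$.

*Lower bound.* Label the edges of a hexagon, in order, by $s_1,s_4,s_2,s_5,s_3,s_6$. The alternating sum of their one-hot vectors is zero. So we can attach vectors in $\mathbb Z^d$ to the vertices such that the endpoints of each edge sum to its label.

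Regard the hexagon as a set of types for two clients, each with three symbols. Each client sketches the matrix of its vertex vectors, and the server adds the results. A $C$-bit linear sketch thus gives a $2C$-bit protocol for the task $f$ of distinguishing $N$ from $N'$ on the hexagon.

There, all effective resistances of $N'$ are at most $1/(n/6-1)$. So the vector $N$ is $M$-faithful to both $N$ and $N'$ for every $M\le n/6-1$. Hence $M(f)\ge n/6$, and Corollary 5.4 gives $C=\Omega(n/\log^2n)$. ∎
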